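\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\L{\mathrm{L}}
\def\E{\mathrm{E}}
\def\CC{\mathrm{C}}
\def\J{\mathcal{J}}
\def\Q{\mathcal{Q}}
\def\rr{\mathrm{r}}
\def\sg{\mathrm{s}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}

\title{Optimal sampled-data controls along nondegenerate singular arcs: pointwise convergence and critical sampling ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear-quadratic problem with a positive-definite control weight, the optimal sampled-data controls are known to converge pointwise to the optimal permanent control. We allow the weight to be singular, for smooth problems satisfying a strict generalized Legendre--Clebsch condition of uniform order $k$. We prove that convergence holds, locally uniformly inside the time interval, if the ratios of consecutive sampling periods are at most an explicit number $\rho_k$, with $\rho_1=(3+\sqrt5)/2$. If the weight is zero and the permanent control is not constant, pointwise convergence fails under every larger bound. Then we obtain the same dichotomy for nonlinear control-affine problems with a compact convex control set, along nondegenerate singular arcs interior to this set, provided that states and costates converge uniformly. In that setting, the controls converge in $\L^1$ along the arc with no restriction on the ratios.
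\end{abstract}

\section{Introduction}
Classical optimal control theory deals with \textit{permanent controls}, which may vary at every instant. A digital device produces \textit{sampled-data controls}, which are held constant between sampling times. A Pontryagin Maximum Principle (in short, PMP) is available for both classes (see \cite{BT16} for the second), and a basic issue is whether fast sampling recovers the optimal permanent control.

For Linear-Quadratic Optimal Control Problems (in short, LQOCPs) with a positive-definite control weight $R$, Bourdin and Tr\'elat \cite[Theorem~1]{BT17} proved pointwise convergence along arbitrary partitions whose norm tends to zero. They later treated Riccati matrices and infinite horizons \cite{BT21}, and obtained the convergence of states and costates in nonlinear problems with control and terminal constraints \cite{BT24}. Optimal sampling times for coercive problems are studied in \cite{BB,CIB}. In \cite{BT17} and \cite[Remark~4]{BT24}, the controls converge because the PMP gives them as continuous functions of the state and the costate.

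This mechanism is absent along \textit{singular arcs}, where the control only appears in the derivative of order $2k$ of the switching function. The closest result that we know is due to Felgenhauer \cite{Fel}. It gives first-order convergence in $\L^1$ for a discretized optimality system, in semilinear bang-singular-bang problems under second-order conditions (see also \cite{AFS} for Euler discretizations under a growth condition). We address two questions.

\begin{enumerate}
\item Does \cite[Theorem~1]{BT17} remain true when $R$ is singular? Theorem~\ref{thm1} (Section~\ref{sec2}) gives the answer for smooth LQOCPs with a singularity of uniform order $k$. Convergence holds inside the time interval if consecutive sampling periods differ by a factor at most $\rho_k$. This bound is exact for \textit{each} such problem with $R=0$ and a nonconstant permanent control.
\item What happens with nonlinear dynamics, control bounds and terminal constraints? Theorem~\ref{thm2} (Section~\ref{sec3}) gives the same threshold along every nondegenerate interior singular arc of a control-affine problem, as soon as states and costates converge uniformly. It also gives convergence in $\L^1$ on the arc for arbitrary partitions. Nothing is assumed on the switching structure outside the arc, and the sampled-data controls are not assumed to stay away from their bounds.
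\end{enumerate}

The numbers $\rho_k$ are not new: they come from interpolation by splines of degree $2k+1$. Splines vanishing at all knots were introduced by Birkhoff and de Boor \cite{BdB}. The value $(3+\sqrt5)/2$ appears for cubic splines in \cite{Mar,dB}, and Friedland and Micchelli \cite{FM} treated higher degrees by means of oscillation matrices (see \cite{Vol} for derivatives of interpolants). Our Lemma~\ref{lemspec} is a comparison result of their type, for which we claim no novelty. What is added here is the control of saturating inputs, the convergence at the critical ratio itself, and the divergence for each individual smooth problem. Proofs are gathered in Section~\ref{sec4}.

\section{Pointwise convergence for singular LQOCPs}\label{sec2}
We begin with some notations. Let $a<b$, let $|\cdot|$ be the Euclidean norm, and let \textit{smooth} mean $\mathcal C^\infty$. We denote by $\Delta$ the set of finite sequences $h=(h_0,\ldots,h_{N-1})$ of positive numbers with sum $b-a$. We set $\|h\|:=\max_i h_i$, $s_i:=a+\sum_{j<i}h_j$ and $I_i:=[s_i,s_{i+1})$. The intervals $I_i$ are the \textit{cells}, and $\E_h$ is the space of $\R^m$-valued controls that are constant on each cell. For $\rho\geq1$, let
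$$\Delta_\rho:=\{h\in\Delta \mid \rho^{-1}\leq h_{i+1}/h_i\leq\rho\ \text{ for } 0\leq i\leq N-2\}.$$
Given $k\geq1$, we set $d:=2k+1$ and
$$T:=\left(\binom di-\binom ji\right)_{1\leq i,j\leq 2k},\qquad M(r):=\diag(r^{1-d},r^{2-d},\ldots,r^{-1})\,T\quad(r>0).$$
The \textit{critical ratio} $\rho_k$ is the smallest $r>1$ such that $1$ is an eigenvalue of $M(r)$. It exists by Lemma~\ref{lemspec}. For $k=1$ the equation is $(r+1)(r^2-3r+1)=0$. For $k=2$ it reduces to $y^4-6y^3-2y^2+17y+10=0$ with $y=r+1/r$. Thus
$$\rho_1=\frac{3+\sqrt5}{2}\approx2.618,\qquad\rho_2\approx1.416.$$

\subsection{Preliminaries on singular LQOCPs}
For $u\in\L^2:=\L^2([a,b],\R^m)$, let $q:[a,b]\to\R^n$ solve
$$\dot q=A(t)q+B(t)u+\omega(t),\qquad q(a)=q_a,$$
and consider the cost
$$\CC(u):=\frac12\langle S(q(b)-q_b),q(b)-q_b\rangle+\frac12\int_a^b\langle W(q-x),q-x\rangle+\langle R(u-v),u-v\rangle\,dt.$$
The data $A,B,W,R,\omega,x,v$ are smooth on $[a,b]$, and $S$, $W(t)$, $R(t)$ are symmetric positive-semidefinite.

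We split $u=(u^\rr,u^\sg)\in\R^{m_\rr}\times\R^{m_\sg}$ into a regular and a singular part, either of which may be absent. Let $B_0:=B$ and $B_{j+1}:=AB_j-\dot B_j$, and split the columns as $B_j=(B_j^\rr,B_j^\sg)$. We say that the singularity is of \textit{uniform order} $k\geq 1$ if, on $[a,b]$,
\begin{equation}\label{Hk}\tag{$\mathrm H_k$}
\left\{\begin{array}{l}
R=\diag(R^\rr,0)\ \text{ with $R^\rr$ positive-definite of size $m_\rr$},\\[2pt]
WB_j=0\ \text{ for } 0\leq j\leq k-2,\\[2pt]
\Gamma:=(B^\sg_{k-1})^\top WB^\sg_{k-1}\ \text{ is positive-definite}.
\end{array}\right.
\end{equation}
We also set $\Lambda:=(B^\sg_{k-1})^\top WB_{k-1}$, so that $\Lambda=\Gamma$ when $R=0$.

\begin{remark}
The last line of \eqref{Hk} is the strict generalized Legendre--Clebsch condition (see \cite{Goh,Kre}), and the second is void for $k=1$. Suppose that $m=1$, that $R=0$ and that $A,B,W$ are constant. Then \eqref{Hk} holds for exactly one $k$, unless the control has no effect on $Wq$.
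\end{remark}

The infimum of $\CC$ need not be attained, because minimizing sequences may develop impulses at $a$ and $b$ (see \cite{HS}). The following fact is of a classical nature and is proved in Section~\ref{secswitch}.

\begin{proposition}\label{prop1}
Assume \eqref{Hk}. For every $h\in\Delta$, the cost $\CC$ has a unique minimizer $u_h^*$ on $\E_h$. There is a smooth $u^*:[a,b]\to\R^m$ to which every minimizing sequence of $\CC$ on $\L^2$ converges in the sense of distributions on $(a,b)$.
\end{proposition}

We call $u^*$ the permanent control. If $\CC$ has a minimizer on $\L^2$, this minimizer is $u^*$.

\subsection{Convergence result}
We can now state our first main result.

\begin{theorem}\label{thm1}
Assume that the data are smooth and satisfy \eqref{Hk}.
\begin{enumerate}
\item As $\|h\|\to0$ in $\Delta$, $(u_h^*)^\rr$ converges to $(u^*)^\rr$ uniformly on $[a,b)$.
\item As $\|h\|\to0$ in $\Delta_{\rho_k}$, $u_h^*$ converges to $u^*$ uniformly on compact subsets of $(a,b)$.
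\item Let $\rho>\rho_k$. For all $t$ in a residual subset of the open set $\{t\in(a,b)\mid\Lambda(t)\dot u^*(t)\neq0\}$, $u^*_h(t)$ does not converge to $u^*(t)$ as $\|h\|\to0$ in $\Delta_\rho$.
\end{enumerate}
In particular, if $R=0$ and $u^*$ is not constant, then $u_h^*$ converges to $u^*$ pointwise on $(a,b)$, as $\|h\|\to0$ in $\Delta_\rho$, if and only if $\rho\leq\rho_k$.
\end{theorem}

\begin{remark}
When $m_\sg=0$, the first item gives back \cite[Theorem~1]{BT17} for smooth data, and it rests on the same averaged formula. The new content lies in the other two items. They require no compatibility condition on $q_a$, $S$ or $q_b$.
\end{remark}

\section{Nonlinear problems with constraints}\label{sec3}

\subsection{Some notations}
Let $\Omega\subset\R^m$ be compact and convex. With smooth data, we minimize
$$g(q(b))+\int_a^b f^0_0(t,q)+\sum_{j=1}^mu_jf^0_j(t,q)\,dt$$
subject to
$$\dot q=f_0(t,q)+\sum_{j=1}^mu_jf_j(t,q),\qquad q(a)=q_a,\qquad u(t)\in\Omega.$$
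The final state is either free or fixed, with $g=0$ in the latter case. Let $z=(q,p)$ and $H_j(t,z):=\langle p,f_j\rangle-f_j^0$. Set $\Psi_0:=(H_1,\ldots,H_m)$ and $H:=H_0+\langle u,\Psi_0\rangle$, and denote by $\mathrm N_\Omega$ the normal cone to $\Omega$. A solution $(z,u)$ of $\dot q=\nabla_pH$, $\dot p=-\nabla_qH$, with $u$ valued in $\Omega$, is called:
\begin{itemize}
\item[-] an \textit{extremal} if $\Psi_0(t,z(t))\in\mathrm N_\Omega(u(t))$ almost everywhere;
\item[-] an \textit{$h$-extremal} if $u\in\E_h$ and $\int_{I_i}\Psi_0(t,z(t))\,dt\in\mathrm N_\Omega(u(s_i))$ for every $i$.
\end{itemize}
These are the normal forms of the two versions of the PMP. We work under the following assumption.

\medskip\noindent
(C)\quad \textit{$(z^*,u^*)$ is an extremal, $(z_h,u_h^*)$ is an $h$-extremal for each $h\in\Delta$ of small enough norm, and $\|z_h-z^*\|_\infty\to0$ as $\|h\|\to0$.}

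\begin{proposition}\label{prop2}
Assume that the trajectories of all $\Omega$-valued controls are defined on $[a,b]$ and uniformly bounded, and that there is a unique optimal permanent control. If the final state is fixed, assume also that its PMP multiplier is unique up to a positive factor and is normal. Then optimal sampled-data controls exist for small $\|h\|$, and every choice of them satisfies {\rm(C)}.
\end{proposition}

For a fixed final state, this is the control-affine case of \cite[Theorem~1 and Remark~3]{BT24}. The easier free case is recalled in Section~\ref{secswitch}.

Define recursively smooth maps $\Psi_{j+1}(t,z)\in\R^m$ and $G_j(t,z)\in\R^{m\times m}$ by writing the derivative of $\Psi_j$ along the Hamiltonian system as $\Psi_{j+1}+G_ju$. An open interval $\J\subset(a,b)$ is a \textit{nondegenerate interior singular arc of order $k$} if:
\begin{itemize}
\item[-] $\Psi_0(t,z^*(t))=0$ on $\J$, and $G_0,\ldots,G_{2k-2}$ vanish on a neighborhood of the graph of $z^*$ over $\J$;
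\item[-] $\Gamma(t):=(-1)^{k-1}G_{2k-1}(t,z^*(t))$ is symmetric positive-definite on $\J$;
\item[-] the smooth function $-(G_{2k-1}^{-1}\Psi_{2k})(t,z^*(t))$ takes its values in the interior of $\Omega$ on $\J$.
\end{itemize}
This last function equals $u^*$ almost everywhere on $\J$, and we identify the two. For $m=1$ one always has $G_0=0$.

\subsection{Convergence along singular arcs}
Our second main result reads as follows.

\begin{theorem}\label{thm2}
Assume {\rm(C)}, and let $\J$ be a nondegenerate interior singular arc of order $k$.
\begin{enumerate}
\item As $\|h\|\to0$ in $\Delta$, $u^*_h$ converges to $u^*$ in $\L^1(\J)$.
\item For every compact $\mathcal K\subset\J$, there is $C>0$ such that, for all $h\in\Delta_{\rho_k}$ of small enough norm,
$$\sup_{\mathcal K}|u_h^*-u^*|\leq C\big(\|h\|+\|z_h-z^*\|_\infty\big).$$
\item Let $\rho>\rho_k$. For all $t$ in a residual subset of $\{t\in\J\mid\dot u^*(t)\neq0\}$, $u_h^*(t)$ does not converge to $u^*(t)$ as $\|h\|\to0$ in $\Delta_\rho$.
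\end{enumerate}
\end{theorem}

\begin{remark}
Let $m=1$. At a time $t<b$ where $\Psi_0(t,z^*(t))\neq0$, the value $u_h^*(t)$ is the bang value $u^*(t)$ for small $\|h\|$. Suppose that such times, together with arcs as in Theorem~\ref{thm2} of a given order $k$, cover $[a,b]$ up to a null set. Then $u^*_h\to u^*$ in $\L^1([a,b])$ along arbitrary partitions, and pointwise off that null set along $\Delta_{\rho_k}$. The number of switchings may be infinite.
\end{remark}

\subsection{Two simple examples}
Consider first $\dot q=\frac12q+u$ on $[0,1]$, with cost $\frac12\int_0^1(q(t)-t)^2dt$ and no constraint. Here $k=1$ and $u^*(t)=1-t/2$. For every $q(0)$, pointwise convergence on $(0,1)$ holds along $\Delta_\rho$ exactly when $\rho\leq(3+\sqrt5)/2$. If $q(0)\neq0$, the optimal sampled costs tend to $0<\CC(u^*)$, so the convergence cannot be uniform on the whole interval.

Consider next the Fuller-type problem $\ddot q=u$, $|u|\leq1$, with cost $\frac12\int_a^b(q-x)^2dt$, a smooth $x$ and a free final state. Proposition~\ref{prop2} applies by strict convexity. Any open interval on which the optimal $q$ equals $x$ and $|\ddot x|<1$ is an arc of order $2$, with $\Gamma=1$. If $\ddot x$ is not constant there, pointwise convergence on this interval holds exactly when $\rho\leq\rho_2$.

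\section{Proofs}\label{sec4}
A \textit{window} is an interval $K=[s_i,s_j]$ with $i<j$. It is a \textit{block} if $j=i+2k$, and it is \textit{long} if $j\geq i+2k$. We write $|K|$ for its length and $\|\cdot\|_K$ for the essential supremum on $K$. The letters $c,C$ denote positive constants that may change from line to line.

If $\phi\in\mathrm W^{2k,\infty}$ has zero integral on each cell of a block $K$, each of its components has $2k$ distinct zeros in $K$. Rolle's theorem then gives
\begin{equation}\label{rolle}
\|\phi^{(j)}\|_K\leq C|K|^{2k-j}\|\phi^{(2k)}\|_K,\qquad0\leq j\leq2k.
\end{equation}

\subsection{Proofs of Propositions~\ref{prop1} and~\ref{prop2}, and the switching function}\label{secswitch}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Given $u$, let $p$ solve $\dot p=-A^\top p+W(q-x)$ with $p(b)=-S(q(b)-q_b)$. We use Goh's transformation \cite{Goh}. Let $w^{(k)}=u$, with zero initial data at $a$, and let $y:=q-\sum_{j=0}^{k-1}B_jw^{(k-1-j)}$. By \eqref{Hk},
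\begin{equation}\label{goh}
\dot y=Ay+B_kw+\omega,\qquad y(a)=q_a,\qquad Wq=W(y+B_{k-1}w).
\end{equation}
For two controls, denote differences by $\delta$ and set
$$\mathcal N^2:=|S^{1/2}\delta q(b)|^2+\|W^{1/2}\delta q\|_{\L^2}^2+\|R^{1/2}\delta u\|^2_{\L^2}.$$
We have $\Gamma\,\delta w^\sg=(B^\sg_{k-1})^\top W(\delta q-\delta y-B_{k-1}^\rr\delta w^\rr)$. Inserting this in \eqref{goh} and using Gronwall's lemma, we get
$$\|\delta u^\rr\|_{\L^2}+\|\delta w\|_{\L^2}+\|\delta y\|_\infty+\|\delta p\|_\infty\leq C\mathcal N.$$
Hence the quadratic part of $\CC$ is positive-definite, and $u_h^*$ exists and is unique. By the parallelogram identity, minimizing sequences are Cauchy for $\mathcal N$. Along them $w\to w^*$ in $\L^2$, and
$$X:=\big(y,p,w^\rr,\ldots,(w^\rr)^{(k-1)}\big)\to X^*\quad\text{uniformly}.$$
Interlacing two sequences shows that the limits do not depend on the sequence.

Cell averages of any control converge to it in $\L^2$. Thus $(u_h^*)$ is minimizing as $\|h\|\to0$. Stationarity on $\E_h$ reads
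\begin{equation}\label{stat}
\int_{I_i}\big(B^\top p_h-R(u_h^*-v)\big)\,dt=0\quad\text{for all }i.
\end{equation}
The regular components of \eqref{stat} show that
\begin{equation}\label{reg}
(u_h^*)^\rr\to v^\rr+(R^\rr)^{-1}(B^\rr)^\top p^*\quad\text{uniformly}.
\end{equation}
The singular components show that $\phi_h:=(B^\sg)^\top p_h$ has zero integral on every cell, so its uniform limit is zero.

We have $\frac{d}{dt}(B_j^\top p)=-B_{j+1}^\top p+B_j^\top W(q-x)$. For $\phi=(B^\sg)^\top p$, the function $\psi:=(-1)^{k-1}\phi^{(k)}$ is therefore
\begin{equation}\label{psi}
\psi=\Lambda w+(B^\sg_{k-1})^\top W(y-x)-(B_k^\sg)^\top p.
\end{equation}
So $\psi_h$ converges in $\L^2$, necessarily to $0$. In the limit, \eqref{psi} expresses $(w^*)^\sg$ in terms of $X^*$. By \eqref{goh} and \eqref{reg}, $X^*$ then solves a linear differential system with smooth coefficients. Thus $w^*$ is smooth, and $u^*:=(w^*)^{(k)}$ has the required property.
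\end{proof}

Note that \eqref{reg} is the first item of Theorem~\ref{thm1}.

\begin{proof}[Proof of Proposition~\ref{prop2} for a free final state]
Associate with each control the costate such that $p(b)=-\nabla g(q(b))$. The equations are affine in $u$. By Ascoli's theorem and uniqueness for Cauchy problems, weak-star convergence of controls implies uniform convergence of $z$ and convergence of the cost. In particular $u^*_h$ exists. Comparison with the cell averages of $u^*$ shows that every weak-star cluster point of $(u_h^*)$ is optimal, hence equals $u^*$. Thus $z_h\to z^*$. Finally, the gradient of the cost is $-\Psi_0(\cdot,z)$, which gives both extremality conditions.
\end{proof}

From now on we treat both theorems together, with the following conventions.
\begin{itemize}
\item[-] In the \textit{unconstrained case} (Theorem~\ref{thm1}, with $m_\sg\geq1$), let $\J:=(a,b)$, $\Omega:=\R^{m_\sg}$, $\bar u_h:=(u_h^*)^\sg$, $\bar u:=(u^*)^\sg$ and $\chi:=(-1)^k\Lambda\dot u^*$. We write $m$ for $m_\sg$.
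\item[-] In the \textit{compact case} (Theorem~\ref{thm2}), let $\phi_h:=\Psi_0(\cdot,z_h)$, $\bar u_h:=u_h^*$, $\bar u:=u^*$ and $\chi:=(-1)^k\Gamma\dot u^*$.
\end{itemize}
In both cases $\int_{I_i}\phi_h\in\mathrm N_\Omega(\bar u_h(s_i))$.

\begin{lemma}\label{lemswitch}
On a compact subinterval of $\J$ and for small $\|h\|$, the function $\phi_h$ is of class $\mathrm W^{2k,\infty}$ and is smooth inside each cell. The following properties hold there as $\|h\|\to0$, uniformly over blocks $K$.
\begin{enumerate}
\item $\int\big(|\phi_h^{(k)}|^2+|\phi_h|\big)\to0$.
\item $(-1)^{k-1}\phi_h^{(2k)}=\Gamma(\bar u_h-\bar u)+\eta_h$. Here $|\eta_h|\leq C\|z_h-z^*\|_\infty$ in the compact case, and $\|\eta_h\|_K\leq o(1)(1+\|\bar u_h-\bar u\|_K)$ in the unconstrained case.
\item $|\phi_h^{(2k+1)}-\chi|\leq C\|\bar u_h-\bar u\|_K+o(1)$ inside the cells of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
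In the compact case, $\phi_h^{(j)}=\Psi_j(\cdot,z_h)\to0$ uniformly for $j<2k$. Moreover $\phi_h^{(2k)}=F(t,z_h,u^*_h)$ with $F:=\Psi_{2k}+G_{2k-1}u$, and $F(t,z^*,u^*)=0$. This gives items 1 and 2. Inside a cell, $\phi_h^{(2k+1)}=F_1(t,z_h,u_h^*)$, where $F_1$ is the derivative of $F$ along the Hamiltonian system with $u$ frozen. Differentiating $F(t,z^*,u^*)=0$ gives $F_1(t,z^*,u^*)=\chi$, whence item 3.

In the unconstrained case, item 1 was obtained above. Solve \eqref{psi} for $w^\sg$. Then $(\dot y,\dot p)$ is affine in $(y,p,w^\rr,\psi)$. Differentiating the expression of $w^\sg$ $k$ times and multiplying by $\Gamma$ gives
$$\Lambda u=\psi^{(k)}+\sum_{j<k}a_j(t)\psi^{(j)}+F(t)X+f(t),$$
with smooth coefficients independent of $u$. The same identity holds for $(u^*,X^*)$ with $\psi=0$. Hence
\begin{equation}\label{diff}
\Lambda(u_h^*-u^*)=\psi_h^{(k)}+\sum_{j<k}a_j\psi_h^{(j)}+F(t)(X_h-X^*).
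\end{equation}
By \eqref{rolle}, the sum is at most $C\|h\|\,\|\psi_h^{(k)}\|_K$ on $K$. Absorbing it and using \eqref{reg}, we obtain item 2, as well as $\|\psi_h^{(j)}\|_K\leq C\|\bar u_h-\bar u\|_K+o(1)$ for $j\leq k$. Since $|\dot X_h-\dot X^*|\leq C|\psi_h|+o(1)$, differentiating \eqref{diff} inside a cell gives item 3.
\end{proof}

\subsection{Preliminaries on transfer matrices}
Let $P$ be a polynomial of degree at most $d$ with $P(0)=P(1)=0$, and let $Y\in\R^{2k}$ collect its Taylor coefficients of orders $1,\ldots,2k$ at $0$. Then $P(s)=\sum_jY^j(s^j-s^d)$, so the corresponding coefficients at $1$ form the vector $-TY$.

For an $\R^m$-valued $\phi\in\mathrm W^{2k,\infty}$, set
$$Y_i:=\Big(\frac{h_i^{\,j-d}}{j!}\,\phi^{(j-1)}(s_i)\Big)_{1\leq j\leq2k}\in(\R^m)^{2k},\qquad r_i:=\frac{h_{i+1}}{h_i}.$$
Matrices of size $2k$ act on $(\R^m)^{2k}$ componentwise. If $\int_{I_i}\phi=0$, Taylor's formula for $s\mapsto h_i^{-d}\int_{s_i}^{s_i+h_is}\phi$ gives
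\begin{equation}\label{transfer}
Y_{i+1}=-M(r_i)Y_i+\xi_i,\qquad|\xi_i|\leq C\operatorname*{osc}_{I_i}\phi^{(2k)},
\end{equation}
for $r_i$ bounded below. We also introduce
$$Q:=\sum_{j=0}^{k-1}(-1)^{k-1-j}\big\langle\phi^{(j)},\phi^{(2k-1-j)}\big\rangle.$$
Then $Q(s_i)=h_i^d\,\Q(Y_i)$ for a fixed quadratic form $\Q$, and
\begin{equation}\label{dQ}
\dot Q=|\phi^{(k)}|^2+(-1)^{k-1}\langle\phi,\phi^{(2k)}\rangle.
\end{equation}

We use two classical theorems.
\begin{itemize}
\item[-] \textit{Gantmacher--Krein} (see \cite[Chapter~5]{Pin}). An invertible matrix with positive entries and nonnegative minors has simple positive eigenvalues. For each $p$, the matrix formed by the eigenvectors of the $p$ largest eigenvalues has all its $p\times p$ minors nonzero.
\item[-] \textit{The FKG inequality} \cite{FKG}. On a finite distributive lattice, let a positive weight satisfy $\mathsf w(I\vee I')\mathsf w(I\wedge I')\geq\mathsf w(I)\mathsf w(I')$. Then nondecreasing functions are nonnegatively correlated under the associated probability.
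\end{itemize}
We denote by $\sv_p$ the $p$-th largest singular value.

\begin{lemma}\label{lemspec}
The matrix $M(r)$ satisfies the Gantmacher--Krein assumptions. Its eigenvalues $\lambda_1(r)>\cdots>\lambda_{2k}(r)$ are strictly decreasing in $r$. The number $\rho_k$ exists and $\lambda_k(\rho_k)=1$. There is $c>0$, depending only on $k$, such that, for all $L\geq1$ and $r_1,\ldots,r_L\in(0,\rho_k]$,
\begin{equation}\label{sv}
\sv_k\big(M(r_L)\cdots M(r_1)\big)\geq c\prod_{l=1}^L\frac{\rho_k}{r_l}.
\end{equation}
\end{lemma}

\begin{proof}
The entries of $T$ are positive. Its minor with rows $I$ and columns $I'$ equals the minor of the Pascal matrix $\big(\binom ji\big)_{0\leq i,j\leq d}$ with rows $\{0\}\cup I$ and columns $I'\cup\{d\}$, as one sees by subtracting the last column from the others. All minors of the Pascal matrix are nonnegative. Replacing $P(s)$ by $P(1-s)$ gives $T\Sigma T=\Sigma$, where $\Sigma:=\diag((-1)^i)$. So $T$ is invertible and similar to its inverse. This proves the first claim and shows that $\lambda_k(1)>1>\lambda_{k+1}(1)$.

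Fix $1\leq p\leq 2k$ and a matrix $G$ of size $2k$ with all minors positive. Let $\Pi:=M(r_L)\cdots M(r_1)$, with arbitrary $r_l>0$. Let $D_p$ be the leading principal $p\times p$ minor of $G\Pi G$, and $D_0:=1$. By the Cauchy--Binet formula, $D_p$ is comparable to the sum of the $p\times p$ minors of $\Pi$, hence to $\sv_1(\Pi)\cdots\sv_p(\Pi)$. Thus $D_p/D_{p-1}$ is comparable to $\sv_p(\Pi)$, with constants depending only on $G$. We claim that, for each variable $r=r_l$,
\begin{equation}\label{mono}
r\,\partial_r\log(D_p/D_{p-1})\leq-1.
\end{equation}

Write $G\Pi G=G_1\diag(r^{i-d})G_2^\top$, where $G_1,G_2$ have positive minors and do not depend on $r$. Keep the first $p$ rows of $G_1$ and of $G_2$, and append to each the column $(0,\ldots,0,1)^\top$. The two resulting $p\times d$ matrices have positive maximal minors $[I]_1$ and $[I]_2$, indexed by $I=(i_1<\cdots<i_p)$. Set
$$\mathsf w(I):=[I]_1[I]_2\,r^{\sum_j(i_j-d)}.$$
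Then $D_p=\sum_{i_p<d}\mathsf w(I)$ and $D_{p-1}=\sum_{i_p=d}\mathsf w(I)$.

Order the tuples componentwise. By telescoping, it suffices to check the FKG condition when $I$ and $I'$ are obtained from $I\wedge I'$ by raising two different entries $i$ and $j$ by one, with $i+1<j$. Omitting the common indices, it then follows from the Pl\"ucker relation
$$[i,j][i+1,j+1]=[i+1,j][i,j+1]+[i,i+1][j,j+1].$$
The function $f(I):=\sum_{j<p}(i_j-d)$ and the indicator of $\{i_p=d\}$ are nondecreasing. Hence the left-hand side of \eqref{mono}, which equals
$$\mathbb E[f+i_p-d\mid i_p<d]-\mathbb E[f\mid i_p=d],$$
is at most $-1$.

Since $M(\rho)$ is diagonalizable, $\sv_p(M(\rho)^L)$ is comparable to $\lambda_p(\rho)^L$, uniformly in $L$. By \eqref{mono},
$$\sv_p(\Pi)\geq c(\rho)\prod_l\frac{\rho\,\lambda_p(\rho)}{r_l}\qquad\text{whenever all } r_l\leq\rho.$$
Taking equal $r_l$ and letting $L\to\infty$ shows that $r\lambda_p(r)$ is nonincreasing. So each $\lambda_p$ decreases strictly and continuously to $0$, and $\lambda_k$ is the first to take the value $1$ for $r>1$. The case $p=k$, $\rho=\rho_k$ is \eqref{sv}.
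\end{proof}

At the critical ratio, \eqref{sv} gives no exponential growth. It still absorbs perturbations proportional to the cell lengths.

\begin{lemma}\label{lempers}
There are $c,\eps_0>0$, depending only on $k$ and $m$, with the following property. Let $h_0,\ldots,h_L\in(0,1]$ have ratios $r_l\in[\rho_k^{-1},\rho_k]$. Suppose that $\Q(Y_0)\geq0$ and that
$$Y_{l+1}=-M(r_l)Y_l+\xi_l,\qquad|\xi_l|\leq\eps_0|Y_0|h_l\qquad(0\leq l<L).$$
Then $|Y_L|\geq c|Y_0|$.
\end{lemma}

\begin{proof}
Append $2k$ cells of length $h_L$. Let $\Pi_{ij}$ be the propagator from $i$ to $j$ of the unperturbed recursion, and let $\Theta_{ij}:=\prod_{l=i}^{j-1}\rho_k/r_l$.

\textbf{\textit{1.}} Every unperturbed solution $(Z_l)$ comes from a function $\phi$ which, on each cell, has zero integral and constant $\phi^{(2k)}$. By \eqref{dQ}, the increments of $h_l^d\Q(Z_l)$ are the integrals of $|\phi^{(k)}|^2$. If this integral vanishes on a block, each component of $\phi$ is there a polynomial of degree less than $k$ with $2k$ zeros, so $\phi=0$. By compactness of the set of ratios,
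\begin{equation}\label{cone}
h_j^d\,\Q(\Pi_{ij}Z)-h_i^d\,\Q(Z)\geq c\,h_i^d|Z|^2\qquad\text{if }j\geq i+2k.
\end{equation}
The left-hand side is nonnegative for all $j\geq i$.

Let $\mathcal F:=\{Y\mid Y^1=\cdots=Y^k=0\}$. This space has dimension $km$ and $\Q$ vanishes on it. For $i\leq L$, let $\mathcal S_i:=\Pi_{i,L+2k}^{-1}\mathcal F$ and $\nu_i:=\operatorname{dist}(\cdot,\mathcal S_i)$. By \eqref{cone}, $\Q(Z)\leq-c|Z|^2$ on $\mathcal S_i$. Consequently $\mathcal F$ and $\mathcal S_i$ are complementary, and
\begin{equation}\label{angle}
\nu_i(Y)\geq c|Y|\qquad\text{whenever }\Q(Y)\geq0.
\end{equation}

\textbf{\textit{2.}} We claim that $\nu_j(\Pi_{ij}Y)\geq c\,\Theta_{ij}\nu_i(Y)$ for all $Y$ and all $i\leq j\leq L$. Since $\Pi_{ij}\mathcal S_i=\mathcal S_j$, we may take $Y\in\mathcal F$ with $|Y|=1$. Then $\Q(\Pi_{ij}Y)\geq0$, and by \eqref{angle} it suffices to prove that $|\Pi_{ij}Y|\geq c\,\Theta_{ij}$.

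This is clear if $j<i+2k$. Otherwise let $\kappa:=(h_i/h_j)^{d/2}$. By \eqref{cone}, $|\Pi_{ij}Y|\geq c\kappa$. For $Z\in\mathcal S_i$,
$$c|\Pi_{ij}Z|^2\leq-\Q(\Pi_{ij}Z)\leq-\kappa^2\Q(Z)\leq C\kappa^2|Z|^2.$$
With \eqref{angle}, this shows that $\Pi_{ij}$ has norm at most $C|\Pi_{ij}Y|$ on $\mathcal S_i\oplus\R Y$. This space has dimension $km+1$. By the min-max principle, that norm is at least the $km$-th singular value of $\Pi_{ij}$ on $(\R^m)^{2k}$, which is $\sv_k$ of the underlying matrix of size $2k$. The claim follows from \eqref{sv}.

\textbf{\textit{3.}} Define the seminorms $\tilde\nu_j(Y):=\max_{i\leq j}\Theta_{ij}\nu_i(\Pi_{ij}^{-1}Y)$. By Step 2, $\nu_j\leq\tilde\nu_j\leq C\nu_j$. By construction, $\tilde\nu_{l+1}(M(r_l)Y)\geq(\rho_k/r_l)\tilde\nu_l(Y)$. We may assume $|Y_0|=1$. Then $x_l:=\tilde\nu_l(Y_l)$ satisfies
$$x_0\geq c_0>0,\qquad x_{l+1}\geq\frac{\rho_k}{r_l}x_l-C_0\eps_0h_l.$$
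Let $\zeta:=C_0\eps_0/(\sqrt{\rho_k}-1)$. We get
$$(x_{l+1}+\zeta h_{l+1})-(x_l+\zeta h_l)\geq\Big(\frac{\rho_k}{r_l}-1\Big)x_l+\zeta h_l\big(r_l-\sqrt{\rho_k}\big).$$
If $r_l\geq\sqrt{\rho_k}$, both terms on the right are nonnegative. Otherwise their sum is nonnegative as long as $x_l\geq c_0/2$, provided that $\eps_0$ is small. By induction, $x_l\geq c_0-\zeta\geq c_0/2$ for all $l\leq L$.
\end{proof}

\subsection{A local estimate}
Let $J:=[t_0-\tau,t_0+\tau]\subset(a,b)$, $J':=[t_0-\tau/2,t_0+\tau/2]$ and $\delta,\eps\in(0,1]$. Let $\phi\in\mathrm W^{2k,\infty}(J,\R^m)$, and let $e\in\E_h$ have values $e_i$. Set
$$\eta:=(-1)^{k-1}\phi^{(2k)}-e,\qquad\mu_i:=\int_{I_i}\phi.$$
Only cells and windows contained in $J$ are considered. We make three assumptions.
\begin{itemize}
\item[(A1)] $\|h\|\leq\eps\tau$ and $\int_J\big(|\phi^{(k)}|^2+|\phi|\big)\leq\eps\tau^d$.
\item[(A2)] One of the following holds:
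\begin{itemize}
\item[(a)] $|e|\leq1/\delta$ and $|\eta|\leq\eps$ on $J$, and $\langle\mu_i,e_i\rangle\geq\delta|\mu_i|$ for all $i$;
\item[(b)] $\mu_i=0$ for all $i$, and $\|\eta\|_K\leq\eps(1+\|e\|_K)$ for all blocks $K$.
\end{itemize}
\item[(A3)] If $K$ is a block with $\|e\|_K<\delta$, then $\operatorname{osc}_{I_i}\phi^{(2k)}\leq\eps h_i/\|h\|$ for each cell $I_i\subset K$.
\end{itemize}

\begin{proposition}\label{proplocal}
For every $\gamma>0$ there is $\eps>0$, depending only on $k,m,\delta,\gamma$, such that {\rm(A1)--(A3)} imply:
\begin{enumerate}
\item if $h\in\Delta_{\rho_k}$, then $|e|\leq\gamma$ on $J'$;
\item in case {\rm(a)}, for any $h\in\Delta$, $\int_{J'}|e|\leq\gamma\tau$.
\end{enumerate}
\end{proposition}

The statement is invariant under the rescalings $\phi\mapsto\lambda^{-2k}\phi(s+\lambda\,\cdot)$, so we take $J=[-1,1]$. Constants depend only on $k,m,\delta$, unless a subscript indicates otherwise, and $\eps$ is small. For a window $K=[s_i,s_j]$, set
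$$\mu(K):=\sum_{l=i}^{j-1}|\mu_l|,\qquad D(K):=\int_K|\phi^{(k)}|^2+\mu(K),\qquad\sigma_K:=\frac{D(K)}{|K|^d}.$$
The number $\sigma_K$ is scale-invariant. Let $Q_i:=Q(s_i)$, and let $\ell_i:=Q_i^{1/d}$ be its real root (recall that $d$ is odd). From \eqref{dQ} and (A2),
\begin{equation}\label{E0}
Q_j-Q_i\geq\delta D(K)-\int_K|\phi||\eta|.
\end{equation}
Testing $\phi^{(2k)}$ against a bump function in $I_i$ and integrating by parts $k$ times, we also get
\begin{equation}\label{E1}
|e_i|\leq C\big(h_i^{-d/2}\|\phi^{(k)}\|_{\L^2(I_i)}+\|\eta\|_{I_i}\big).
\end{equation}

\begin{proof}[Proof of item 1]
The idea is that, if $\ell_i$ is not small compared with $h_i$, then $\ell$ grows linearly in time, which (A1) forbids.

\textbf{\textit{1. Estimates on windows.}} The cells of a block $K$ have comparable lengths. Hence \eqref{E1} and (A2) give
\begin{equation}\label{E2}
\|e\|_K+\|\phi^{(2k)}\|_K\leq C(\sqrt{\sigma_K}+\eps)\qquad\text{for every block }K.
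\end{equation}
On a block, $\phi$ is within $C|K|^{k-1/2}\|\phi^{(k)}\|_{\L^2(K)}$ of a polynomial of degree less than $k$. Such a polynomial is controlled by its integrals over the cells, uniformly in the admissible ratios. Therefore
\begin{equation}\label{E3}
\|\phi\|_{\L^1(K)}\leq C\big(\mu(K)+|K|^{d/2}\|\phi^{(k)}\|_{\L^2(K)}\big).
\end{equation}
In both cases of (A2) we have $\|e\|_K\,\mu(K)\leq C\mu(K)$. So \eqref{E2} and \eqref{E3} yield $\int_K|\phi||\eta|\leq C\eps(D(K)+|K|^d)$. Every long window is a union of blocks overlapping at most twice. Hence this estimate and \eqref{E3} extend to long windows, and \eqref{E0} becomes
\begin{equation}\label{E4}
Q_j-Q_i\geq\frac\delta2D(K)-C\eps|K|^d\qquad\text{for every long }K=[s_i,s_j].
\end{equation}
We also have
\begin{equation}\label{E5}
|Q_i|+|Q_j|\leq C\sqrt{\sigma_K}\,|K|^d\qquad\text{if $K$ is long and }\sigma_K\leq1.
\end{equation}
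In case (a), rescale $K$ to length one. By \eqref{E3}, the derivatives of $\phi$ of order less than $k$ are $O(\sqrt{\sigma_K})$. The others are $O(1)$ because $\phi^{(2k)}$ is bounded, and \eqref{E5} follows. In case (b), apply this argument to the block $K'\subset K$ at either end, using \eqref{E2} and $\mu(K')=0$. At that end,
$$|Q|\leq C\big(\sqrt{D(K')}\,|K'|^{d/2}+D(K')\big),$$
which implies \eqref{E5}.

Applying \eqref{E5} and (A1) to windows of length at least $1/2$, we obtain
\begin{equation}\label{small}
|\ell_i|\leq C\eps^{1/(2d)}\qquad\text{for every }s_i\in J.
\end{equation}

\textbf{\textit{2. One step of growth.}} Let $\vartheta>0$, and suppose that $|s_i|\leq7/8$ and $\ell_i\geq\vartheta h_i$. Let $j$ be the smallest index such that $j\geq i+2k$ and $s_j-s_i\geq\ell_i$. By \eqref{small}, the window $K:=[s_i,s_j]$ and the cell $I_j$ lie in $J$. The bound on the ratios gives $\ell_i\leq|K|\leq C_\vartheta\ell_i$. Hence $\sigma_K\geq c_\vartheta$ by \eqref{E5}. If $\eps$ is small in terms of $\vartheta$, then \eqref{E4} gives
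\begin{equation}\label{grow}
Q_j-Q_i\geq\frac\delta4D(K)\geq c_\vartheta|K|^d,\qquad\text{and so}\qquad\ell_j-\ell_i\geq c_\vartheta|K|.
\end{equation}
The last inequality uses $0<\ell_i\leq|K|$.

We call $K$ \textit{quiet} if it is a block and $\|e\|_K<\delta$. If $K$ is not quiet, then
\begin{equation}\label{reset}
\ell_j\geq\theta_0h_j,
\end{equation}
where $\theta_0>0$ does not depend on $\vartheta$. Indeed, if $j>i+2k$, the minimality of $j$ gives $h_j\leq\rho_k^2h_{j-2}\leq\rho_k^2\ell_i\leq\rho_k^2\ell_j$. If $K$ is a block with $\|e\|_K\geq\delta$, then $\sigma_K\geq c$ by \eqref{E2}, and $Q_j\geq\frac\delta4D(K)\geq ch_j^d$.

\textbf{\textit{3. Iteration.}} Fix $\theta\in(0,\theta_0]$, and suppose that $\ell_{i_0}\geq\theta h_{i_0}$ with $|s_{i_0}|\leq3/4$. We claim that Step 2 can be repeated from $s_{i_0}$ until $7/8$ is passed, with $\vartheta=c_1\theta$ for a constant $c_1\in(0,1]$ chosen below. We must check that $\ell_j\geq c_1\theta h_j$ at the end of each new window $K$. If $K$ is not quiet, this follows from \eqref{reset}.

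If $K$ is quiet, let $s_{i'}$ be the beginning of the maximal run of consecutive quiet windows ending with $K$. Either $i'=i_0$, or \eqref{reset} applies at $i'$. Thus $\Q(Y_{i'})\geq\theta^d$ and $|Y_{i'}|\geq c\theta^{d/2}$. Along the run, (A2) forces $\mu_l=0$. So \eqref{transfer} holds there, with $|\xi_l|\leq C\eps h_l/\|h\|$ by (A3). For small $\eps$, Lemma~\ref{lempers} applies to the lengths $h_l/\|h\|$ and gives $|Y_j|\geq c\theta^{d/2}$. On the other hand, $|Y_j|\leq C(\sqrt{\sigma_K}+\eps)$ by \eqref{rolle} and \eqref{E2}. Therefore $\sigma_K\geq c\theta^d$, and
$$Q_j\geq\frac\delta4D(K)\geq c_2\theta^dh_j^d.$$
The constant $c_2$ depends neither on $\theta$ nor on $c_1$, which only affect how small $\eps$ must be. The choice $c_1:=\min(1,c_2^{1/d})$ proves the claim.

\textbf{\textit{4. Conclusion.}} Summing \eqref{grow} along these windows gives a sampling time where $\ell\geq c_\vartheta/8$. For small $\eps$, this contradicts \eqref{small}. Hence $\ell_i<\theta h_i$ whenever $|s_i|\leq3/4$. Time reversal preserves the assumptions and changes $Q$ into $-Q$, so we also have $\ell_i>-\theta h_{i-1}$. By \eqref{E4}, $\sigma_K\leq C(\theta^d+\eps)$ for all blocks $K\subset[-3/4,3/4]$. We conclude with \eqref{E2}, choosing first $\theta$ and then $\eps$.
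\end{proof}

\begin{proof}[Proof of item 2]
We now use only \eqref{E0} and \eqref{E1}, which hold for any partition. Here $o(1)$ refers to $\eps\to0$. Let
$$\mathfrak r(t):=\max_{0\leq j<2k}|\phi^{(j)}(t)|^{1/(2k-j)}.$$
Since $\phi^{(2k)}$ is bounded and $\|\phi\|_{\L^1}\leq\eps$, Ascoli's theorem gives $\sup_J\mathfrak r=o(1)$. In particular $\max_i|\ell_i|=o(1)$.

Starting from the last sampling time before $-1/2$, cover $J'$ by consecutive windows $K=[s_i,s_j]$, where $j>i$ is the smallest index with $s_j-s_i\geq\mathfrak r(s_i)$. These windows lie in $J$. After rescaling $K$ to $[0,1]$, the function $\phi$ is bounded in $\mathrm W^{2k,\infty}$ by Taylor's formula. Thus $\sigma_K\leq C$, $|Q|\leq C|K|^d$ on $K$, and \eqref{E0} gives
$$Q_j-Q_i\geq(\delta\sigma_K-C\eps)|K|^d.$$
The real $d$-th root is $1/d$-H\"older, and its slopes are bounded below on bounded sets. Therefore $\ell_j-\ell_i\geq(c\sigma_K-C\eps^{1/d})|K|$. Summing, we get
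\begin{equation}\label{sum}
\sum_K\sigma_K|K|=o(1).
\end{equation}

We claim that there is $\sigma_0>0$ such that $\int_K|e|\leq\gamma|K|/4$ for each of these windows with $\sigma_K\leq\sigma_0$, provided that $\eps\leq\sigma_0$. Suppose not, and take a sequence of counterexamples, rescaled to $[0,1]$, with $\sigma_K\to0$ and $\eps\to0$. Along a subsequence, $\phi$ converges in $\mathcal C^{2k-1}$ to a polynomial $P$. For $\beta\in(0,1)$, let $Z_\beta$ be the union of the cells shorter than $\beta$. By \eqref{E1}, $e\to0$ uniformly off $Z_\beta$. There are two cases.
\begin{itemize}
\item[-] If $P=0$, then $\mathfrak r(0)\to0$. The last cell has length at least $1-\mathfrak r(0)$, so the measure of $Z_\beta$ tends to $0$.
\item[-] If $P\neq0$, we use $\int_{Z_\beta}|\phi|\leq\sigma_K+C\beta$, which holds because $\dot\phi$ is bounded. Since $P$ has finitely many zeros, the upper limit of the measure of $Z_\beta$ tends to $0$ with $\beta$.
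\end{itemize}
Since $e$ is bounded, $\int_0^1|e|\to0$ in both cases. This contradiction proves the claim. By \eqref{sum}, the windows with $\sigma_K>\sigma_0$ have total length $o(1)$, and item 2 follows.
\end{proof}

\subsection{Proof of the convergence statements}
Fix a compact subinterval $\mathcal K\subset\J$. For $t_0\in\mathcal K$ and small $\tau$, set
$$\phi:=\Gamma(t_0)^{-1/2}\phi_h,\qquad e:=\Gamma(t_0)^{1/2}\big(\bar u_h-\bar u(t_0)\big).$$
In the compact case, $\Omega$ contains a ball of fixed radius $\delta_0$ around $\bar u(t_0)$. The normal cone condition gives
$$\langle\mu_i,e_i\rangle=\Big\langle\int_{I_i}\phi_h,\ \bar u_h(s_i)-\bar u(t_0)\Big\rangle\geq\delta_0\Big|\int_{I_i}\phi_h\Big|.$$
So the conditions on $e$ and $\mu_i$ in (a) hold for some $\delta$ independent of $t_0,\tau,h$. In the unconstrained case $\mu_i=0$, and we take $\delta=1$.

Given $\gamma>0$, let $\eps$ be provided by Proposition~\ref{proplocal}. By item 2 of Lemma~\ref{lemswitch}, the bounds on $\eta$ in (A2) hold with $C\tau+o(1)$ in place of $\eps$. We fix $\tau\leq\gamma$ with $C\tau<\eps$. Then, for small $\|h\|$, (A2) holds, and (A1) follows from item 1 of that lemma. By its item 3, $\phi^{(2k+1)}$ is bounded in the cells of any block where $|e|<\delta$, which gives (A3).

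For $h\in\Delta_{\rho_k}$, we conclude that $|\bar u_h-\bar u|\leq C\gamma$ on $J'$. In the compact case, for arbitrary $h$, we conclude that $\int_{J'}|\bar u_h-\bar u|\leq C\gamma\tau$. Now cover $\mathcal K$ by $O(1/\tau)$ intervals $J'$. This proves locally uniform convergence along $\Delta_{\rho_k}$ in both cases, hence item 2 of Theorem~\ref{thm1}. Since $\Omega$ is bounded in the compact case, it also proves item 1 of Theorem~\ref{thm2}.

It remains to prove the estimate in item 2 of Theorem~\ref{thm2}. By the convergence just obtained, near $\mathcal K$ the control $u_h^*$ is interior to $\Omega$, so $\int_{I_i}\phi_h=0$. Fix a small $\tau$. Take now $\phi:=\phi_h/(\kappa\|h\|)$ with a large constant $\kappa$, and let $e_i$ be the mean of $(-1)^{k-1}\phi^{(2k)}$ on $I_i$. Both $\phi_h^{(2k)}$ and, inside the cells, $\phi_h^{(2k+1)}$ are bounded. Hence $|\eta|$ and the oscillation of $\phi^{(2k)}$ on $I_i$ are at most $Ch_i/(\kappa\|h\|)$. By \eqref{rolle}, $|\phi|+|\phi^{(k)}|\leq C/\kappa$. For large $\kappa$, Proposition~\ref{proplocal} applies in case (b) with $\gamma=\delta=1$. It gives $|\phi_h^{(2k)}|\leq C\|h\|$ near $\mathcal K$, and item 2 of Lemma~\ref{lemswitch} yields the estimate. \qed

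\subsection{Proof of the divergence statements}
Fix $\rho>\rho_k$. Let $M:=M(\rho)$ and $\lambda:=\lambda_k(\rho)$, so that $\lambda<1$. A \textit{pattern} with parameters $\alpha\in(0,1]$, $\beta\in[\rho^{-1},1]$ and $L\geq2k$ is a sequence of consecutive cells of lengths
$$\alpha\rho^{-L},\ \ldots,\ \alpha\rho^{-1},\ \alpha\beta,\ \alpha\rho^{-1},\ \ldots,\ \alpha\rho^{-L}.$$

\begin{lemma}\label{lemdiv}
There are $\beta\in[\rho^{-1},1]$ and $\eps>0$, depending only on $k$ and $\rho$, with the following property. On a pattern with this $\beta$ and with $\lambda^L\leq\eps\alpha$, there is no scalar $\phi\in\mathrm W^{2k,\infty}$, smooth inside the cells, such that in every cell
$$\int_{I_i}\phi=0,\qquad|\phi^{(2k)}|\leq1,\qquad|\phi^{(2k+1)}-1|\leq\eps.$$
\end{lemma}

\begin{proof}
Suppose that $\phi$ exists. Its odd part about the center of the pattern has the same properties, so we assume that $\phi$ is odd. Number the cells from $0$. Define $Y_0,\ldots,Y_L$ as before, using $\alpha$ in place of the length of the middle cell in $Y_L$. Taylor's formula refines \eqref{transfer} into
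$$Y_{l+1}=-MY_l+\alpha\rho^{l-L}\big(\xi+O(\eps)\big),\qquad0\leq l<L,$$
where $\xi$ depends only on $k$ and $\rho$. By \eqref{rolle}, $|Y_0|\leq C$.

Let $V_1,\ldots,V_{k-1}$ be eigenvectors of $M$ for its $k-1$ largest eigenvalues, and let $\pi$ be the spectral projection associated with the remaining ones. The norm of $M^j\pi$ is at most $C\lambda^j$. Since $\lambda^L\leq\eps\alpha$, we obtain
\begin{equation}\label{left}
\frac{\pi Y_L}{\alpha}=\bar Y+O(\eps),\qquad\bar Y:=\sum_{j\geq1}\rho^{-j}(-M)^{j-1}\pi\xi.
\end{equation}
The vector $\bar Y$ does not depend on $\beta$.

On the middle cell, consider $P(s):=\alpha^{-d-1}\int_{s_L}^{s_L+\alpha s}\phi$ for $s\in[0,\beta]$. Its Taylor coefficients of orders $1,\ldots,2k$ at $0$ form the vector $Y_L/\alpha$. It is even about $\beta/2$, and $P^{(d+1)}=1+O(\eps)$. Expanding at $\beta/2$, we see that $P$ is $O(\eps)$-close in $\mathcal C^{2k}$ to a polynomial of degree $k+1$ in $s(s-\beta)$, with leading coefficient $1/(d+1)!$. Let $P_l\in\R^{2k}$ collect the coefficients of $s,\ldots,s^{2k}$ in $(s(s-\beta))^l$. Its $j$-th entry is $\binom l{j-l}(-\beta)^{2l-j}$. By \eqref{left}, the vector $P_{k+1}-(d+1)!\,\bar Y$ is within $O(\eps)$ of the span of $P_1,\ldots,P_k,V_1,\ldots,V_{k-1}$. Hence
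$$\Xi(\beta):=\det\big(P_1,\ldots,P_k,\ P_{k+1}-(d+1)!\,\bar Y,\ V_1,\ldots,V_{k-1}\big)=O(\eps).$$

We show that the polynomial $\Xi$ is not zero. The minor of $(P_1,\ldots,P_{k+1})$ on a set $I$ of rows is a constant times $\beta^{(k+1)(k+2)-\sum_{j\in I}j}$. The largest exponent, $(k+1)(k+2)/2$, occurs only for $I=\{1,\ldots,k+1\}$. For these rows the matrix is triangular and the constant is $\pm1$. The complementary minor of $(V_1,\ldots,V_{k-1})$ is nonzero by the Gantmacher--Krein theorem (it equals $1$ if $k=1$). The terms involving $\bar Y$ have degree at most $k(k+1)/2$. By Laplace expansion, $\Xi\not\equiv0$.

Choosing $\beta$ with $\Xi(\beta)\neq0$, and then $\eps$ small, we reach a contradiction.
\end{proof}

We now prove item 3 of both theorems. In each of them the open set under consideration is $\{\chi\neq0\}$. Let $\chi(t_0)\neq0$ and set
$$\phi:=\frac{\langle\phi_h,\chi(t_0)\rangle}{|\chi(t_0)|^2}.$$
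Take a small open interval $J_0\ni t_0$ and a small $\gamma>0$. Suppose that a partition of small norm contains, inside $J_0$, a pattern as in Lemma~\ref{lemdiv}, and that $|\bar u_h-\bar u|\leq\gamma$ on this pattern. Then $\bar u_h$ is interior to $\Omega$ there, so $\phi$ has zero integral on each cell. Items 2 and 3 of Lemma~\ref{lemswitch} give the two other properties listed in Lemma~\ref{lemdiv}, which is impossible. Hence $|\bar u_h-\bar u|>\gamma$ on a nonempty open subset of the pattern.

A pattern has total length at most $C\alpha$. Choosing $\alpha$ small and then $L$ large, we can place one in any given subinterval of $J_0$. We complete it by cutting each remaining part of $[a,b]$ into equal cells with length in $[\alpha\rho^{-L},\alpha\rho^{1-L}]$. This gives $h\in\Delta_\rho$ with $\|h\|\leq\alpha$. Consequently, for each $j\geq1$, the open set
$$\bigcup_{h\in\Delta_\rho,\ \|h\|\leq1/j}\operatorname{int}\big\{t\in J_0\ \big|\ |\bar u_h(t)-\bar u(t)|>\gamma\big\}$$
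is dense in $J_0$. The intersection of these sets is residual in $J_0$, and convergence fails at each of its points. Countably many intervals $J_0$ cover $\{\chi\neq0\}$, which proves item 3. The last assertion of Theorem~\ref{thm1} follows from items 2 and 3 and from Baire's theorem. \qed

\section{Conclusion}
We have extended the pointwise convergence of optimal sampled-data controls to smooth singular LQOCPs of uniform order $k$. We have done the same along nondegenerate interior singular arcs of control-affine problems whose extremals converge. In both settings, small sampling periods do not suffice in general. The ratios of consecutive periods must also be bounded, and $\rho_k$ is the largest admissible bound.

Several cases are not covered. We have not treated singular inputs of different orders, control weights of variable rank, or singular arcs on the boundary of $\Omega$. The divergence result says nothing on intervals where $\chi$ vanishes identically, for instance when the permanent control is constant. Finally, our estimates are interior, and the behavior of the sampled-data controls at junction times remains to be described.

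\end{document}
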